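# Sharp minimax rates and exact constants for multivariate deconvolution on the Laguerre basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the density of a random vector $X\in\mathbb R_+^d$ from $n$ copies of $X+Y$, where the noise $Y\in\mathbb R_+^d$ has a known ordinary smooth density of order $\alpha$. The known rates for the Laguerre projection estimator rest on the variance bound $m^{2\alpha}/n$. We show that the true order of the variance is $m^{\alpha+1/2}/n$. This gives polynomially faster rates on Sobolev–Laguerre balls in every dimension, including $d=1$, and a smaller power of the logarithm on smooth Laguerre balls. Under a tail condition on the noise, we prove that the new rates are minimax, and we find the exact asymptotic constant on anisotropic Sobolev–Laguerre balls. One data-driven estimator attains all these rates and constants. It satisfies an oracle inequality whose leading constant is arbitrarily close to one.

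## 1 Introduction

### 1.1 Statistical model and motivations

We observe
$$Z_i=X_i+Y_i,\qquad i=1,\dots,n,$$
where all the vectors $X_i,Y_i\in\mathbb R_+^d$ are independent. The $X_i$ have an unknown density $f$ and the $Y_i$ have a known density $g$, so the observations have density $h=f*g$. We measure the error by the MISE. The Laplace transform of $g$ is assumed to decay with order $\alpha_q\in\mathbb N^*$ in direction $q$.

For $d=1$, Mabon [2017] estimated $f$ by projection on the Laguerre basis, using the Toeplitz structure studied by Comte et al. [2017]. Dussap [2021] extended the method to all dimensions. His Theorem 2.14 bounds the MISE by
$$n^{-1/(1+\sum_q 2\alpha_q/s_q)}\qquad\text{and}\qquad \frac{(\log n)^{\sum_q2\alpha_q}}{n}\tag{1}$$
on Sobolev–Laguerre balls of order $s$ and on smooth Laguerre balls respectively. Both rates come from bounding the variance by the Frobenius norm of an inverse Toeplitz hypermatrix. For Laplace deconvolution in Gaussian white noise, that norm does govern the minimax rate: see Vareschi [2015] and Benhaddou et al. [2019].

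In density models, pointwise bounds on Laguerre functions can reduce the variance. Comte and Genon-Catalot [2018] used them to replace a factor $m$ by $\sqrt m$. Comte et al. [2020] used them to estimate derivatives of a directly observed density at the optimal rate, under a negative moment condition. Dussap's Proposition 2.7 carries the first of these ideas to the present model. It applies the pointwise bound before inverting the convolution, and it leaves (1) unchanged.

We show that the rates (1) are not optimal, for any $d$, $\alpha$ or $s$. The Frobenius norm is the integral of a function that peaks at the boundary of the orthant, and the noise moves the observations away from that boundary. Our results are as follows.

- We find the exact order and the asymptotic constant of the variance (Proposition 2.2).
- We find the minimax rates, with their exact logarithmic factors (Theorem 2.5). In (1), each $2\alpha_q$ becomes $\alpha_q+\frac12$. For product weights, the sum over $q$ in the first rate also becomes a maximum.
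- We find the exact minimax constant on anisotropic balls and on balanced mixed balls (Theorem 2.6).
- We attain all of these adaptively (Theorem 3.1 and Corollary 3.2).

The upper bounds need no assumption on $g$ beyond those used for (1). The lower bounds need an additional tail condition.

Several of our tools are classical. The optimal filter is that of Pinsker [1980]. The lower bounds combine localized trigonometric priors, as in Golubev and Nussbaum [1990], with the van Trees argument [Gill and Levit, 1995]. The adaptive estimator is a version of the penalized blockwise Stein rule of Cavalier and Tsybakov [2001], studied for direct density estimation by Rigollet [2006] and Efromovich [2008]. The gain from hyperbolic truncation under mixed smoothness is known in other deconvolution models [Benhaddou et al., 2013].

**Outline of the paper.** Section 2 contains the variance bounds and the minimax theorems. Section 3 treats adaptation, and Section 4 treats gamma noise as an example. The proofs are in Section 5.

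### 1.2 Preliminaries on lower sets and filters

For vectors we write $x^\beta=\prod_qx_q^{\beta_q}$ and $|\beta|=\sum_q\beta_q$. Inequalities, quotients and the addition of a scalar act coordinatewise. We put $\bar k_q=k_q\vee1$ and $\mathbf 1=(1,\dots,1)$. The norm of $L^2(\mathbb R_+^d)$ is $\|\cdot\|$. For an array $(c_k)$ and $E\subset\mathbb N^d$, we write $\|c\|_E^2=\sum_{k\in E}c_k^2$.

A *lower set* is a finite set $\Lambda\subset\mathbb N^d$ such that $k'\le k\in\Lambda$ implies $k'\in\Lambda$. A *filter* is a finitely supported array $\ell:\mathbb N^d\to[0,1]$ that is non-increasing in each coordinate. We set
$$v_k=\bar k^{\,\alpha-1/2},\qquad v(E)=\sum_{k\in E}v_k,\qquad v(\ell)=\sum_k\ell_k^2v_k .$$
The level sets of a filter are lower sets, and
$$\sum_k\ell_k^2c_k=\int_0^1\sum_{k:\ \ell_k^2\ge t}c_k\,dt.\tag{2}$$
A sequence $(\Lambda_i)$ of nonempty lower sets is *thick* if, for every $M$,
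$$v(\{k\in\Lambda_i:\min_qk_q\le M\})=o(v(\Lambda_i)).$$

We denote by $\gamma_\beta$ the density of $\bigotimes_q\Gamma(\beta_q,1)$. Unless stated otherwise, the positive constants $c,C$ depend only on $g$ and on the parameters of the class of densities considered. Subscripts indicate further dependence.

## 2 Study of the estimator

### 2.1 Estimation procedure

Let $\varphi_k(x)=\prod_q\sqrt2L_{k_q}(2x_q)e^{-x_q}$ be the Laguerre basis, and let $a_k=a_k(f)=\langle f,\varphi_k\rangle$. Let $\mathcal P_+$ be the closed right half-plane, and $G(p)=\mathbb Ee^{-p\cdot Y}$ for $p\in\mathcal P_+^d$. We always assume the following.

**(H1)** For some $\alpha\in(\mathbb N^*)^d$, the function $K(p)=(1+p)^\alpha G(p)$ extends to a continuous function without zeros on $(\mathcal P_+\cup\{\infty\})^d$.

We write $K_\infty=K(\infty,\dots,\infty)>0$ and $p(z)=(1+z)/(1-z)$ for $z$ in the unit polydisc.

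**Remark 2.1.** The hypotheses of Dussap's Theorem 2.14 imply (H1). They require a zero-free extension of $K$ that is continuous on $(i\mathbb R\cup\{\infty\})^d$. Since $K$ has polynomial growth, the Phragmén–Lindelöf principle in each variable shows that it is bounded. So $K(p(z))$ is the Poisson integral of a continuous function on the torus, and it extends continuously to the closed polydisc. By Hurwitz's theorem, this extension is zero-free or identically zero on each face. The second case is excluded because it has no zero on the torus.

Define functions $\psi_k$ by
$$\sum_k\psi_k(x)z^k=\frac{\sum_k\varphi_k(x)z^k}{G(p(z))}=\frac{2^{d/2}\,e^{-x\cdot p(z)}}{(1-z)^{\mathbf 1}\,G(p(z))}.\tag{3}$$
Replacing $x$ by $x+Y$ gives $\mathbb E\psi_k(x+Y)=\varphi_k(x)$, and hence $\mathbb E\psi_k(Z)=a_k$. For a filter $\ell$, let
$$\hat f_\ell=\sum_k\ell_k\hat a_k\varphi_k,\qquad \hat a_k=\frac1n\sum_{i=1}^n\psi_k(Z_i).$$
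Dussap's Toeplitz hypermatrix has symbol $G(p(z))$. His estimator $\hat f_m$ is therefore $\hat f_\ell$ with $\ell$ the indicator of $\{k\le m-1\}$. The MISE of $\hat f_\ell$ is
$$\mathcal R(\ell)=\sum_k(1-\ell_k)^2a_k^2+\frac1n\sum_k\ell_k^2\big(\mathbb E\psi_k(Z)^2-a_k^2\big).\tag{4}$$

### 2.2 Non-asymptotic MISE bounds

For $s_0\in(0,1)$ and $L_0>0$, let $\mathcal F=\mathcal F(s_0,L_0)$ be the set of square integrable densities such that
$$\sum_k(\bar k_1\cdots\bar k_d)^{s_0}a_k^2\le L_0.$$
The exponent $s_0$ may be arbitrarily small, and these densities may be unbounded. Define
$$J(f)=\frac{1}{(2\pi)^dK_\infty^2}\,\mathbb E\big[(2/Z)^{\alpha+1/2}\big].$$

**Proposition 2.2.** *Assume (H1). Then $J$ is bounded on $\mathcal F$, and the following hold.*

1. *For every $f\in\mathcal F$ and every filter $\ell$,*
$$c_f\,v(\ell)\le\sum_k\ell_k^2\,\mathbb E\psi_k(Z)^2\le C\,v(\ell).$$
2. *For every thick sequence $(\Lambda_i)$, we have $\mathbb E\|\psi(Z)\|_{\Lambda_i}^2/v(\Lambda_i)\to J(f)$, uniformly in $f\in\mathcal F$.*

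In particular, with $f_m=\sum_{k\le m-1}a_k\varphi_k$, the estimator of Mabon and Dussap satisfies
$$\mathbb E\|\hat f_m-f\|^2\le\|f-f_m\|^2+C\,\frac{m^{\alpha+1/2}}{n},$$
and the exponent $\alpha+\frac12$ cannot be lowered for any $f\in\mathcal F$.

### 2.3 Convergence rates for the MISE

**Definition 2.3.** For a weight $w$, let $\|f\|_w^2=\sum_kw(k)a_k^2$. Let $\mathcal W(w,L)$ be the set of square integrable densities with $\|f\|_w^2\le L$. For $s,r\in(0,\infty)^d$, we consider three weights:
$$\text{anisotropic: } w(k)=\sum_qk_q^{s_q},\qquad \text{mixed: } w(k)=\bar k^{\,s},\qquad \text{smooth: } w(k)=e^{r\cdot k}.$$

Each of these balls lies in some class $\mathcal F$; in the anisotropic case, use $|a_{\mathbf 0}|\le2^{d/2}$. We assume that some density satisfies $\|f\|_w^2<L$. The density $\gamma_{\mathbf 1}$ shows that this holds for all $L>2^{-d}$, and for all $L>0$ in the anisotropic case.

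**Remark 2.4.** Dussap's Definition 2.8 uses the weight $k^s$. For $d=1$ this is our anisotropic weight. For $d\ge2$ it vanishes as soon as one $k_q$ is zero. Read literally, that ball contains $e^{-x_1}f_1(x_2,\dots,x_d)$ for every square integrable density $f_1$, so no uniform rate is possible. The anisotropic and mixed weights are the two natural readings under which his bias bound holds, and we treat both.

Put $\tau_q=(\alpha_q+\frac12)/s_q$.

- In the anisotropic case, let $\tau=\sum_q\tau_q$ and $\kappa=1$.
- In the mixed case, let $\tau=\max_q\tau_q$ and $\kappa=\#\{q:\tau_q=\tau\}$.

The rate is
$$\varrho_n=\Big(\frac{(\log n)^{\kappa-1}}{n}\Big)^{\frac1{1+\tau}}\ \ \text{(anisotropic and mixed)},\qquad \varrho_n=\frac{(\log n)^{|\alpha|+d/2}}{n}\ \ \text{(smooth)}.$$
Let $\mathcal R_n^*=\inf_{\check f}\sup_{f\in\mathcal W(w,L)}\mathbb E\|\check f-f\|^2$, where the infimum is over all estimators. The lower bounds use the following condition, which is checked for gamma noise in Section 4.

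**(H2)** We have $g=\gamma_\alpha*\nu$ for a finite signed measure $\nu$ on $\mathbb R_+^d$ such that
$$\int_{\mathbb R_+^d}\frac{(\gamma_{\alpha+1}*|\nu|)^2}{\gamma_{\mathbf 1}*g}<\infty .$$

**Theorem 2.5.** *Let $w$ be any of the three weights, and assume (H1).*

1. *Let $\ell$ be the indicator of $\{k:w(k)\le1/\varrho_n\}$. For large $n$,*
$$\sup_{f\in\mathcal W(w,L)}\mathbb E\|\hat f_\ell-f\|^2\le C\varrho_n.$$
2. *If (H2) also holds, then $\mathcal R_n^*\ge c\varrho_n$ for large $n$.*

For $d=1$, the rate $n^{-s/(s+2\alpha)}$ thus becomes $n^{-2s/(2s+2\alpha+1)}$. The anisotropic exponent has the same form as on the whole space [Fan, 1991; Comte and Lacour, 2013]. Those results do not cover our balls, whose members may jump at the boundary however large $s$ is.

We call $w$ *balanced* if it is anisotropic (with any $s$), or mixed with $\kappa=d$. In these two cases we set, respectively,
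$$A=\frac{\prod_q\Gamma(\tau_q)}{\Gamma(1+\tau)\prod_qs_q},\qquad A=\frac{1}{\tau(1+\tau)^{d-1}(d-1)!\,\prod_qs_q}.$$
For $x,y\ge0$, let
$$\Pi(x,y)=\inf_{t>0}\Big\{\frac xt+\frac{y\,t^\tau}{(1+\tau)(1+2\tau)}\Big\}=\Big(\frac{(1+\tau)x}{\tau}\Big)^{\frac\tau{1+\tau}}\Big(\frac y{1+2\tau}\Big)^{\frac1{1+\tau}}.$$

**Theorem 2.6 (Exact constant).** *Assume (H1) and (H2), and let $w$ be balanced. Then*
$$\lim_{n\to\infty}\frac{\mathcal R_n^*}{\varrho_n}=C^*:=\sup_{f\in\mathcal W(w,L)}\Pi\big(L-\|f\|_w^2,\ AJ(f)\big)\in(0,\infty).$$

The supremum reflects a trade-off. A least favourable density spends part of the radius on making the noise level $J$ large, and the rest on fast oscillations. For unbalanced mixed weights and for smooth weights, we determine the rate but not the constant.

## 3 Adaptive estimation

Let $I_0=\{0\}$ and $I_i=[2^{i-1},2^i)$ for $i\ge1$. For $j\in\mathbb N^d$, set
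$$R_j=\mathbb N^d\cap\prod_qI_{j_q},\qquad N_j=1+|j|,\qquad V_j=2^{\,j\cdot(\alpha+1/2)},\qquad \mathrm{pen}_j=\frac{V_j}{nN_j^{d+1}}.$$
Cut each $I_{j_q}$ with $j_q\ge1$ into $N_j$ half-open intervals of equal length. This divides $R_j$ into at most $N_j^d$ nonempty *blocks of level $j$*. We retain the levels with $N_j^{4d+8}V_j\le n$. For a block $B$ of a retained level $j$, put
$$\hat s_B=\frac1{n^2}\sum_{i=1}^n\|\psi(Z_i)\|_B^2,\qquad \hat t_B=\Big(1-\frac{\hat s_B+\mathrm{pen}_j}{\|\hat a\|_B^2}\Big)_+,$$
with $\hat t_B=0$ if $\|\hat a\|_B=0$. The estimator is
$$\tilde f=\sum_B\hat t_B\sum_{k\in B}\hat a_k\varphi_k .$$
It depends only on the data and on $g$.

**Theorem 3.1 (Oracle inequality).** *Assume (H1). For all $\varepsilon>0$, $n\ge1$ and $f\in\mathcal F$,*
$$\mathbb E\|\tilde f-f\|^2\le\inf_\ell\Big\{(1+\varepsilon)\mathcal R(\ell)+\varepsilon\frac{v(\ell)}n\Big\}+\frac{C_\varepsilon}n,\tag{5}$$
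*where the infimum is over all filters. Consequently,*
$$\mathbb E\|\tilde f-f\|^2\le(1+\varepsilon)\inf_\ell\mathbb E\|\hat f_\ell-f\|^2+\frac{C_{\varepsilon,f}}n.\tag{6}$$

The oracle in Dussap's Theorem 3.3 ranges over rectangles and involves an upper bound for the variance. The oracle in (6) is the true MISE of the best filter.

**Corollary 3.2.** *Assume (H1). For each of the three weights,*
$$\limsup_{n\to\infty}\ \varrho_n^{-1}\sup_{f\in\mathcal W(w,L)}\mathbb E\|\tilde f-f\|^2<\infty.$$
*If $w$ is balanced, this upper limit is at most $C^*$.*

## 4 Illustration: gamma noise

Let $Y\sim\bigotimes_q\Gamma(\alpha_q,\beta_q)$. Then $K(p)=\beta^\alpha\big((1+p)/(\beta+p)\big)^\alpha$, so (H1) holds.

For (H2) it suffices to take $d=1$. Expanding $K(p)=\beta^\alpha\big(1+\frac{1-\beta}{\beta+p}\big)^\alpha$ shows that $\nu$ is a linear combination of $\delta_0$ and the laws $\Gamma(j,\beta)$, $1\le j\le\alpha$. Hence
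$$\gamma_{\alpha+1}*|\nu|(x)\le Cx^\alpha(1+x)^\alpha e^{-(\beta\wedge1)x},\qquad \gamma_1*g(x)\ge c(x\wedge1)^\alpha e^{-(\beta\wedge1)x},$$
and (H2) follows.

By convexity of $(x,y)\mapsto x^2/y$, condition (H2) is stable under finite mixtures with a common $\alpha$. Condition (H1) persists when one mixture weight is close to one. The theorems therefore also cover noises with dependent coordinates.

For shape parameter $2$, as in Dussap's simulations, the rates compare as follows.

| Ball | Rate (1) | Minimax rate |
|---|---|---|
| $d=1$, $s=2$ | $n^{-1/3}$ | $n^{-4/9}$ |
| $d=2$, anisotropic, $s=(2,2)$ | $n^{-1/5}$ | $n^{-2/7}$ |
| $d=2$, mixed, $s=(2,2)$ | $n^{-1/5}$ | $(\log n/n)^{4/9}$ |
| $d=2$, smooth | $(\log n)^8/n$ | $(\log n)^5/n$ |

## 5 Proofs

### 5.1 Proofs of Section 2: variance and upper rates

Let
$$\lambda_k(x)=\prod_q2^{\alpha_q+1/2}L_{k_q}^{(\alpha_q)}(2x_q)e^{-x_q},\qquad U(x)=\prod_q\big(x_q^{-\alpha_q-1/2}+x_q^{-1}\big).$$
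We use the following facts on generalized Laguerre polynomials, for an integer $a\ge1$.

- The generating function is $\sum_kL_k^{(a)}(x)z^k=(1-z)^{-a-1}e^{-xz/(1-z)}$, and $\int_0^\infty L_k^{(a)}L_j^{(a)}x^ae^{-x}dx=\delta_{kj}(k+a)!/k!$ [Szegő, 1975, §5.1].
- For $x\ge0$, $e^{-x/2}|L_k^{(a)}(x)|\le\binom{k+a}k$ [Abramowitz and Stegun, 1972, 22.14.13].
- As $k\to\infty$, both $\sup_{0<x\le1}x^{a/2+1/4}|L_k^{(a)}(x)|$ and $\sup_{x\ge1}x^{1/2}e^{-x/2}|L_k^{(a)}(x)|$ are $O(k^{a/2-1/4})$ [Szegő, 1975, Theorems 7.6.4 and 8.91.2]. The second theorem gives the exponent $\max(\frac16,\frac a2-\frac14)$, which equals $\frac a2-\frac14$.
- Fejér's formula [Szegő, 1975, Theorem 8.22.1] holds uniformly on compact subsets of $(0,\infty)$:
$$e^{-x/2}L_k^{(a)}(x)=\pi^{-1/2}x^{-a/2-1/4}k^{a/2-1/4}\Big[\cos\Big(2\sqrt{kx}-\tfrac{(2a+1)\pi}4\Big)+O(k^{-1/2})\Big].$$

The third fact gives
$$\lambda_k(x)^2\le Cv_kU(x)\qquad\text{for all }k\in\mathbb N^d,\ x\in(0,\infty)^d.\tag{7}$$

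The next lemma applies the Toeplitz factorization of Comte et al. [2017] and Dussap [2021] at each point $x$ separately.

**Lemma 5.1.** *Let $\Lambda$ be a lower set and $x\in(0,\infty)^d$.*

1. *The vector $(\psi_k(x))_{k\in\Lambda}$ is the image of $(\lambda_k(x))_{k\in\Lambda}$ under a matrix that does not depend on $x$. This matrix and its inverse have operator norm at most $C$. In particular, $\|\psi(x)\|_\Lambda^2\le Cv(\Lambda)U(x)$.*
2. *For each $\varepsilon>0$ there is a finitely supported array $b^\varepsilon$ with sum $1/K_\infty$, independent of $\Lambda$ and $x$, such that $\|\psi(x)-b^\varepsilon*\lambda(x)\|_\Lambda^2\le\varepsilon v(\Lambda)U(x)$.*
3. *For $E\subset\Lambda$ and $\varepsilon>0$, we have $\|\psi(x)\|_E^2\le\big(C_\varepsilon v(E)+2\varepsilon v(\Lambda)\big)U(x)$.*

*Proof.* Let $b(z)=\sum_jb_jz^j=1/K(p(z))$. Since $1+p(z)=2/(1-z)$, formula (3) gives $\psi(x)=b*\lambda(x)$.

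For any array $c$, the restriction of $b*c$ to $\Lambda$ depends only on the restriction of $c$ to $\Lambda$. Parseval's identity on the torus therefore gives
$$\|b*c\|_\Lambda\le\sup_z|b(z)|\;\|c\|_\Lambda .$$
The same bound applies to $1/b$. With (7), this proves 1.

By (H1), $b$ is continuous on the closed polydisc, so it is a uniform limit of polynomials. After adding small constants, these polynomials take the value $b(\mathbf 1)=1/K_\infty$ at $\mathbf 1$. The bound above, applied to $b-b^\varepsilon$, proves 2.

Since $v_k$ is non-decreasing in $k$, (7) gives $(b^\varepsilon*\lambda(x))_k^2\le C_\varepsilon v_kU(x)$. Together with 2, this proves 3. ∎

**Lemma 5.2.** *Let $\delta_0=s_0/4$ and $U^*(x)=U(x)\prod_q(x_q^{\delta_0}+x_q^{-\delta_0})$. For all $f\in\mathcal F$, we have $\mathbb EU^*(Z)\le C$ and $\|h\|_\infty\le C$.*

*Proof.* By (H1), $|G(p)|\le C|(1+p)^{-\alpha}|$. Hence $g\in L^2$ and $\|h\|_\infty\le\|f\|\,\|g\|\le C$.

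The univariate function $\varphi_k$ has Laplace transform $\sqrt2(t-1)^k/(t+1)^{k+1}$. For $t\in(0,\infty)^d$, the Cauchy–Schwarz inequality gives
$$(\mathbb Ee^{-t\cdot X})^2\le L_0\prod_qS(t_q),\qquad S(t)=\frac2{(1+t)^2}\sum_{k\ge0}\bar k^{-s_0}\Big(\frac{t-1}{t+1}\Big)^{2k}.$$
We always have $S(t)\le1/(2t)$. For $t\ge1$, the last power is at most $e^{-4k/(t+1)}$, so $S(t)\le Ct^{-1-s_0}$. Therefore
$$\mathbb Ee^{-t\cdot Z}\le C\prod_qt_q^{-1/2}(1+t_q)^{-\alpha_q-s_0/2}.$$
Now use $x^{-\beta}=\Gamma(\beta)^{-1}\int_0^\infty t^{\beta-1}e^{-tx}dt$ in each coordinate. It follows that $\mathbb EZ^{-\beta}\le C_\beta$ whenever
$$\tfrac12<\beta_q<\alpha_q+\tfrac12+\tfrac{s_0}2\quad\text{for all }q.$$
The function $U^*$ is a finite sum of monomials $x^{-\beta}$ with such exponents. ∎

*Proof of Proposition 2.2.* The boundedness of $J$ and the upper bound in 1 follow from (2) and Lemmas 5.1 and 5.2.

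Let $(\Lambda_i)$ be thick, and let $x$ range over a compact subset of $(0,\infty)^d$. The estimates that follow are uniform in such $x$. Put $\Upsilon(x)=(2\pi)^{-d}(2/x)^{\alpha+1/2}$ and $\vartheta_q=(2\alpha_q+1)\pi/4$. As $\min_qk_q\to\infty$, Fejér's formula gives
$$\lambda_k(x)=\sqrt{v_k\Upsilon(x)}\,\Big[\prod_q\sqrt2\cos\big(\sqrt{8k_qx_q}-\vartheta_q\big)+o(1)\Big].\tag{8}$$

The square of the product in (8) is $\prod_q\big[1+\cos(2\sqrt{8k_qx_q}-2\vartheta_q)\big]$. Each non-constant term of its expansion contains a cosine in some coordinate $q$. We sum that term first along the lines parallel to axis $q$. Each such line meets $\Lambda_i$ in a segment $\{0,\dots,m\}$, and
$$\Big|\sum_{k\le m}\bar k^{\alpha_q-1/2}\cos\big(2\sqrt{8kx_q}-2\vartheta_q\big)\Big|=O\big((m+1)^{\alpha_q}\big).$$
Indeed, the summand has derivative $O(k^{\alpha_q-1})$, and the corresponding integral is $O(m^{\alpha_q})$ after one integration by parts. The same sum without the cosine has order $(m+1)^{\alpha_q+1/2}$. Segments of bounded length are negligible by thickness. Hence
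$$\|\lambda(x)\|_{\Lambda_i}^2/v(\Lambda_i)\to\Upsilon(x).\tag{9}$$

By (8), $\lambda_{k-j}(x)-\lambda_k(x)=o(\sqrt{v_k})$ for fixed $j$. Thus $(b^\varepsilon*\lambda(x))_k=\lambda_k(x)/K_\infty+o(\sqrt{v_k})$ as $\min_qk_q\to\infty$. Thickness and part 2 of Lemma 5.1, with $\varepsilon$ arbitrary, now give
$$\|\psi(x)\|_{\Lambda_i}^2/v(\Lambda_i)\to\Upsilon(x)/K_\infty^2.$$
Outside $[1/M,M]^d$, both sides are at most $CU\le CM^{-\delta_0}U^*$. Taking expectations and using Lemma 5.2 proves 2.

It remains to prove the lower bound in 1. In dimension one, (9) and $\lambda_0>0$ show that
$$\sum_{k\le m}\lambda_k(x)^2\ge c_M\sum_{k\le m}v_k\qquad\text{for all }m\ge0,\ x\in[1/M,M].$$
Applying this in one coordinate after another gives $\|\lambda(x)\|_\Lambda^2\ge c_Mv(\Lambda)$ on $[1/M,M]^d$, for every lower set $\Lambda$. Choose $M$ so that $Z$ lies in this cube with positive probability. Part 1 of Lemma 5.1 and (2) complete the proof. ∎

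We extend the anisotropic and mixed weights to $\mathbb R_+^d$ by the same formulas.

**Lemma 5.3.** *Let $w$ be anisotropic or mixed. Let $M=\bigotimes_qM_q$, where the $M_q$ are measures on $\mathbb R_+$ such that*
$$M_q([0,x])\sim c_q\,\frac{x^{\alpha_q+1/2}}{\alpha_q+1/2}\quad(x\to\infty),\qquad c_q>0.$$
*There is $A_M\in(0,\infty)$ such that, for every $t>0$,*
$$M(w\le t/\varrho_n)\sim A_M\,t^\tau n\varrho_n .$$
*If $w$ is balanced, then $A_M=c_1\cdots c_dA$.*

*Proof.* Consider the anisotropic case. As $T\to\infty$, the measures $T^{-\tau_q}M_q(T^{1/s_q}\,\cdot)$ converge vaguely to $c_qx^{\alpha_q-1/2}dx$. By Dirichlet's integral,
$$T^{-\tau}M(w\le T)\to c_1\cdots c_d\int_{w\le1}x^{\alpha-1/2}dx=c_1\cdots c_dA.$$

In the mixed case, $y\mapsto M(w\le e^y)$ is the Stieltjes convolution on $[0,\infty)$ of the functions
$$F_q(y)=M_q(\bar x^{s_q}\le e^y)\sim \frac{c_qe^{\tau_qy}}{s_q\tau_q}.$$
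Suppose that $F$ is non-decreasing and $F(y)\sim De^{\tau y}y^{i-1}$, and consider $\int_{[0,y]}F(y-u)\,dF_q(u)$.

- If $\tau_q<\tau$, dominated convergence shows that it is equivalent to $De^{\tau y}y^{i-1}\int e^{-\tau u}dF_q(u)$.
- If $\tau_q=\tau$, it is equivalent to $Dc_qe^{\tau y}y^i/(is_q)$, because $\int_{[0,y]}e^{-\tau u}dF_q(u)\sim c_qy/s_q$.

Starting from a coordinate with $\tau_q=\tau$, induction gives $M(w\le T)\sim D'T^\tau(\log T)^{\kappa-1}$ with $D'>0$. If $\kappa=d$, then $D'=\prod_q(c_q/s_q)/(\tau(d-1)!)$. Finally, $\log(1/\varrho_n)\sim(\log n)/(1+\tau)$ and $\varrho_n^{-\tau}(\log n)^{\kappa-1}=n\varrho_n$. ∎

Apply the lemma to $M_q=\sum_k\bar k^{\alpha_q-1/2}\delta_k$, for which $c_q=1$. The lower sets $\Lambda_n(t)=\{k:w(k)\le t/\varrho_n\}$ then satisfy
$$v(\Lambda_n(t))=O(n\varrho_n),\qquad\text{and}\qquad v(\Lambda_n(t))\sim At^\tau n\varrho_n\ \text{ if $w$ is balanced}.\tag{10}$$
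Removing finitely many atoms from each $M_q$ does not change $c_q$. So in the balanced case the sequence $(\Lambda_n(t))_n$ is thick.

*Proof of Theorem 2.5, part 1.* The squared bias is at most $L\varrho_n$. By Proposition 2.2, the variance is at most $Cv(\{w\le1/\varrho_n\})/n$. For anisotropic and mixed weights, this is $O(\varrho_n)$ by (10). For the smooth weight, the set lies in a cube of side $C\log n$, so its $v$-measure is at most $C(\log n)^{|\alpha|+d/2}$. ∎

### 5.2 Proofs of Section 2: lower bounds

Fix a density $f_0$ such that $\Delta=L-\|f_0\|_w^2>0$ and $f_0\ge c\gamma_{\mathbf 1}$. In this subsection, constants may depend on $f_0$. If $\|f\|_w^2<L$, then $(1-t)f+t\gamma_{\mathbf 1}$ is such a density for small $t>0$. The supremum defining $C^*$ may therefore be restricted to these $f_0$.

The function $h_0=f_0*g$ is continuous, as a convolution of two $L^2$ functions, and $h_0\ge c\gamma_{\mathbf 1}*g$. Since $G(t\mathbf 1)$ decays only polynomially, $Y$ charges every neighbourhood of the origin. Hence $h_0>0$ on $(0,\infty)^d$.

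#### 5.2.1 Preliminary results

Let $\mu$ range over a finite set. Let $(e_\mu)$ be orthonormal in $L^2$. Let $u_\mu$ be functions with $\int u_\mu=0$ and with $\|u_\mu\|_w$ and $\|u_\mu/f_0\|_\infty$ finite. For $\varepsilon\in(0,\frac14)$, put
$$u_\theta=\sum_\mu\theta_\mu u_\mu,\qquad \mathcal I_\mu=\int\frac{(u_\mu*g)^2}{h_0},$$
$$\mathcal N(\theta)=\max\Big\{\frac{\|u_\theta\|_w}{\sqrt{(1-\varepsilon)\Delta}},\ \frac{2|\langle f_0,u_\theta\rangle_w|}{\varepsilon\Delta},\ \frac{\|u_\theta/f_0\|_\infty}\varepsilon\Big\}.$$

**Lemma 5.4.** *Let the $\theta_\mu$ be independent centred Gaussian variables with variances $\sigma_\mu^2>0$. If $\mathbb P(\mathcal N(\theta)>1-\varepsilon)\le\varepsilon^4$, then*
$$\mathcal R_n^*\ge\frac{1-\varepsilon}{(1+2\varepsilon)^2}\sum_\mu\frac{\langle u_\mu,e_\mu\rangle^2}{n\mathcal I_\mu+\sigma_\mu^{-2}}.$$

*Proof.* If $\mathcal N(\theta)\le1$, then $f_\theta=f_0+u_\theta$ belongs to $\mathcal W(w,L)$, and $h_\theta=f_\theta*g\ge(1-\varepsilon)h_0$.

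The function $\mathcal N$ is a seminorm. Let $\mathcal N_\mu$ be its value at the $\mu$-th unit vector. Let $\theta'$ be obtained from $\theta$ by changing all signs except that of $\theta_\mu$. Then $2|\theta_\mu|\mathcal N_\mu\le\mathcal N(\theta)+\mathcal N(\theta')$. Thus $\mathbb P(|\theta_\mu|\mathcal N_\mu>1)\le2\varepsilon^4$, which forces $\sigma_\mu\mathcal N_\mu\le1$.

Put $\Phi=\min\{1,(1-\mathcal N)_+/\varepsilon\}$. Almost everywhere,
$$|\partial_\mu\Phi|\le(\varepsilon\sigma_\mu)^{-1}\mathbb 1\{\mathcal N>1-\varepsilon\}.$$
Let $\varpi$ be the prior density proportional to $\Phi^2$ times the Gaussian density. It is supported in $\{\mathcal N\le1\}$. Its Fisher information in direction $\mu$ is
$$\frac{\mathbb E(2\partial_\mu\Phi-\Phi\theta_\mu/\sigma_\mu^2)^2}{\mathbb E\Phi^2}\le\frac{(1+2\varepsilon)^2}{(1-\varepsilon^4)\sigma_\mu^2}.$$

Let $\check f$ be an estimator with finite Bayes risk. Under the joint law of $\theta\sim\varpi$ and the sample, integration by parts in $\theta_\mu$ gives
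$$\mathbb E\Big[\langle\check f-f_\theta,e_\mu\rangle\ \partial_\mu\log\Big(\varpi(\theta)\prod_ih_\theta(Z_i)\Big)\Big]=\langle u_\mu,e_\mu\rangle .$$
Given $\theta$, the score of the sample is centred and has variance at most $n\mathcal I_\mu/(1-\varepsilon)$. Apply the Cauchy–Schwarz inequality, sum over $\mu$, and use Bessel's inequality. ∎

Our perturbations have the form
$$u=(1+\partial)^\alpha\partial^\alpha\phi,\qquad (1+\partial)^\alpha=\prod_q(1+\partial_q)^{\alpha_q}.\tag{11}$$
Here $\phi$ is a product of smooth, rapidly decreasing univariate functions, the $q$-th of which vanishes to order $2\alpha_q$ at $0$. Taking Laplace transforms gives $\gamma_\alpha*u=\partial^\alpha\phi$. Hence
$$\int u=0,\qquad u*g=(\partial^\alpha\phi)*\nu .$$

We use the variable $y(x)=\sqrt{8x}$, for which $y'(x)^2=2/x$. A *cell of mesh $\delta$* is a set
$$Q=\{x:\ i_q\delta\le y(x_q)<(i_q+1)\delta\text{ for all }q\},\qquad i\in(\mathbb N^*)^d.$$
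For $\mu=(Q,\omega)$ with $\omega\in(\pi\mathbb N^*/\delta)^d$, the functions
$$e_\mu(x)=\mathbb 1_Q(x)\prod_q\sqrt{2y'(x_q)/\delta}\,\cos(\omega_qy(x_q))\tag{12}$$
are orthonormal.

#### 5.2.2 Anisotropic and mixed weights

**Step 1: construction.** Fix $\varepsilon\in(0,\frac14)$. For a cell $Q$, put
$$H_Q=K_\infty^{-2}\inf_{x\in Q}h_0(x)(2/x)^\alpha>0.$$
For a finite family $\mathcal Q$ of cells, $J'=(\delta/2\pi)^d\sum_{Q\in\mathcal Q}H_Q$ is a lower Riemann sum for $J(f_0)$ in the variables $y(x_q)$. Choose $\delta$ and $\mathcal Q$ such that $J'\ge(1-\varepsilon)J(f_0)$.

For $Q\in\mathcal Q$, let $\chi_Q$ be a product of smooth univariate functions with values in $[0,1]$. We take it compactly supported in the interior of $Q$, with mean at least $1-\varepsilon$ in the variables $y(x_q)$. Put $\chi=\sum_Q\chi_Q$. Constants may now depend on these choices. Define $u_\mu$ by (11), with
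$$\phi_\mu(x)=\chi(x)e_\mu(x)\prod_q\Big(-\frac{x_q}{2\omega_q^2}\Big)^{\alpha_q}.$$
As $\min_q\omega_q\to\infty$, the Leibniz rule gives, uniformly in $x$,
$$u_\mu=\chi e_\mu+o(1),\qquad \omega^\alpha\partial^\alpha\phi_\mu=\pm\chi_Q\,(x/2)^{\alpha/2}\prod_q\sqrt{\tfrac{2y'(x_q)}\delta}\cos\big(\omega_qy(x_q)+\tfrac{\alpha_q\pi}2\big)+o(1).\tag{13}$$

**Step 2: three estimates.** Put $H_\mu=H_Q\,\omega^{2\alpha}$ and $w_\mu=w(\omega_1^2,\dots,\omega_d^2)$. Let $\Omega$ be the operator $\varphi_k\mapsto\sqrt{w(k)}\,\varphi_k$. We claim that for each $\varepsilon'>0$ there is $\omega_0\ge2$ such that $\min_q\omega_q\ge\omega_0$ implies
$$\langle u_\mu,e_\mu\rangle\ge1-2\varepsilon,\qquad \mathcal I_\mu\le\frac{1+\varepsilon}{H_\mu},\qquad \big\|w_\mu^{-1/2}\Omega u_\mu-\chi e_\mu\big\|\le\varepsilon'.\tag{14}$$

The first inequality follows from (13) and the Riemann–Lebesgue lemma.

For the second, put $F=\omega^\alpha\partial^\alpha\phi_\mu$. Its univariate factors are bounded, have fixed compact support, and tend weakly to $0$. Their Fourier transforms therefore tend to $0$ in $L^2$ on bounded intervals. The Laplace transform of $\nu$ is $K$, which is bounded and continuous at $(\infty,\dots,\infty)$. By Plancherel's identity, $\|F*\nu-K_\infty F\|\to0$. Moreover,
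$$|F*\nu-K_\infty F|\le C\gamma_{\alpha+1}*|\nu|+C\mathbb 1_Q,$$
and the right-hand side lies in $L^2(dx/h_0)$ by (H2). By dominated convergence, $F*\nu-K_\infty F\to0$ in $L^2(dx/h_0)$ as well. With (13), this gives
$$\omega^{2\alpha}\mathcal I_\mu=K_\infty^2\int\frac{F^2}{h_0}+o(1)\le\frac1{H_Q}+o(1).$$

For the third, consider the univariate operator $\mathcal Lu=-\frac12(xu')'+\frac{x-1}2u$. It is symmetric and satisfies $\mathcal L\varphi_k=k\varphi_k$. Each factor of $u_\mu$ has the form $\Re(\beta e^{i\omega_qy})$, with $\beta$ in a bounded subset of $C_c^\infty(0,\infty)$. Since $xy'(x)^2/2=1$,
$$(\mathcal L-\omega_q^2)(\beta e^{i\omega_qy})=\omega_q\beta_1e^{i\omega_qy},$$
with $\beta_1$ again in a bounded subset. Iterating gives, for every integer $j\ge1$,
$$\sum_kD_k^{2j}a_k(u_\mu)^2\le C_j(\min_q\omega_q)^{-2j},\qquad D_k=\max_q|k_q/\omega_q^2-1|.$$
We have $0\le w(k)/w_\mu\le(1+D_k)^{|s|}$, and $w(k)/w_\mu\ge(1-D_k)^{|s|}$ when $D_k\le\frac12$. Hence $|\sqrt{w(k)/w_\mu}-1|\le C(D_k+D_k^j)$ for a fixed large $j$. So $\|w_\mu^{-1/2}\Omega u_\mu-u_\mu\|\to0$, and (13) completes the proof of (14).

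**Step 3: the prior.** From now on we use only indices with $\min_q\omega_q\ge\omega_0$. Apply Lemma 5.3 to
$$M_q=\sum_{\omega\in\pi\mathbb N/\delta,\ \omega\ge\omega_0}\omega^{2\alpha_q}\,\delta_{\omega^2},$$
for which $c_q=\delta/2\pi$. For every $t>0$,
$$\sum_{w_\mu\le t/\varrho_n}H_\mu\sim A't^\tau n\varrho_n,\tag{15}$$
where $A'>0$, and $A'=AJ'$ if $w$ is balanced. Fix $t$ by the equation
$$\frac{A'\tau\,t^{1+\tau}}{(1+\tau)(1+2\tau)}=(1-\varepsilon)^4\Delta.$$
Let $T=t/\varrho_n$. Keep the indices with $w_\mu<T$, and set
$$\sigma_\mu^2=\frac{H_\mu}n\big(\sqrt{T/w_\mu}-1\big).$$
By (15), the points $w_\mu/T$, with weights proportional to $H_\mu$, have the limit law $\tau x^{\tau-1}dx$ on $[0,1]$. Therefore
$$\sum_\mu w_\mu\sigma_\mu^2\to(1-\varepsilon)^4\Delta,\tag{16}$$
$$\sum_\mu\frac1{n/H_\mu+\sigma_\mu^{-2}}=\frac1n\sum_\mu H_\mu\big(1-\sqrt{w_\mu/T}\big)\sim\frac{A't^\tau\varrho_n}{1+2\tau}=\varrho_n\,\Pi\big((1-\varepsilon)^4\Delta,A'\big).\tag{17}$$

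**Step 4: the hypothesis of Lemma 5.4.** If $w_\mu<T$, then $\omega^{2\alpha+1}\le T^\tau$, and so $H_\mu\le CT^{\tau-c}$. Since $T^{1+\tau}=O(n)$, it follows that $\max_\mu w_\mu\sigma_\mu^2\to0$.

By (14) and (16), for large $n$ we can write $\Omega u_\theta=\chi S_\theta+r_\theta$, where
$$S_\theta=\sum_\mu\theta_\mu\sqrt{w_\mu}\,e_\mu,\qquad \mathbb E\|r_\theta\|^2\le\varepsilon'^2\Delta.$$
The variance of $\|S_\theta\|^2$ is $2\sum_\mu w_\mu^2\sigma_\mu^4$, which tends to $0$. So $\|S_\theta\|\to(1-\varepsilon)^2\sqrt\Delta$ in probability. By Bessel's inequality,
$$\mathbb E\langle\Omega f_0,\chi S_\theta\rangle^2\le L\max_\mu w_\mu\sigma_\mu^2\to0.$$
Choose $\varepsilon'$ small in terms of $\varepsilon$, $\Delta$ and $L$, and apply Markov's inequality to $r_\theta$. For large $n$, the first two entries of $\mathcal N(\theta)$ are then at most $1-\varepsilon$ with probability at least $1-\varepsilon^4/2$.

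For the third entry, note that $u_\theta$ is supported in a fixed compact set on which $f_0\ge c$. Each $u_\theta(x)$ is a centred Gaussian variable. By (13) and (15), its variance is at most $C\sum_\mu\sigma_\mu^2=O(T^{-1/2})$, which decays like a power of $n$. Also $\mathbb E\|\nabla u_\theta\|_\infty=O(n^{C})$. A union bound over a grid of mesh $n^{-C-1}$ shows that $\|u_\theta\|_\infty\to0$ in probability.

**Conclusion.** Lemma 5.4, (14) and (17) give
$$\liminf_n\frac{\mathcal R_n^*}{\varrho_n}\ge\frac{(1-\varepsilon)(1-2\varepsilon)^2}{(1+\varepsilon)(1+2\varepsilon)^2}\,\Pi\big((1-\varepsilon)^4\Delta,A'\big)>0.$$
This proves part 2 of Theorem 2.5 for these weights. If $w$ is balanced, then $A'\ge(1-\varepsilon)AJ(f_0)$. Letting $\varepsilon\to0$ and taking the supremum over $f_0$ gives the lower bound in Theorem 2.6. The matching upper bound is Corollary 3.2. ∎

#### 5.2.3 Smooth weights

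Let $\rho=e^{\max_qr_q/2}$ and $\eta=1/(4\rho)$. For $\omega\in(\mathbb N^*)^d$, let $e_\omega$ be the function (12) on one fixed cell of mesh $\pi$. Define $u_\omega$ by (11), with
$$\phi_\omega(x)=\prod_q\big(-x_q^2/\omega_q^2\big)^{\alpha_q}e^{-(1+\eta)x_q}\cos(\omega_qy(x_q)).$$
Each factor is an entire function. For $j\le2\alpha_q$, its $j$-th derivative on $\mathbb R_+$ is bounded by
$$C\omega_q^{j-2\alpha_q}x^{2\alpha_q-j}(1+x)^je^{-(1+\eta)x}.$$
Hence $|u_\omega|\le C\gamma_{\mathbf 1}$ and $|\partial^\alpha\phi_\omega|\le C\omega^{-\alpha}\gamma_{\alpha+1}$. By (H2), $\mathcal I_\omega\le C\omega^{-2\alpha}$. The Leibniz rule and the Riemann–Lebesgue lemma show that $\langle u_\omega,e_\omega\rangle$ has a positive limit as $\min_q\omega_q\to\infty$.

Next we bound $\|u_\omega\|_w$, which is a product of univariate norms. The function $x^je^{-x}$ lies in the span of $\varphi_0,\dots,\varphi_j$ and has $L^2$ norm at most $j!$. Its weighted norm is therefore at most $\rho^jj!$. Write the $q$-th factor of $\phi_\omega$ as $e^{-x}\sum_jc_jx^j$. The $q$-th factor of $u_\omega$ is then $e^{-x}\partial^{\alpha_q}(\partial-1)^{\alpha_q}\sum_jc_jx^j$. Its weighted norm is at most
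$$2^{\alpha_q}\sum_j|c_j|\,\rho^jj!\le C\int_0^\infty t^{2\alpha_q}e^{-t+\eta\rho t+\omega_q\sqrt{8\rho t}}\,dt\le Ce^{8\rho\omega_q^2},$$
where we used $\omega_q\sqrt{8\rho t}\le t/4+8\rho\omega_q^2$.

Let $m^2=(\log n)/(128\rho d)$. Use the integer vectors $\omega\in[m,2m]^d$, with $\sigma_\omega^2=\omega^{2\alpha}/n$. Then $\|u_\omega\|_w\le Cn^{1/4}$. Taking $\varepsilon=\frac18$, we get
$$\mathbb E\mathcal N(\theta)\le Cn^{1/4}\sum_\omega\sigma_\omega\to0.$$
Lemma 5.4 gives $\mathcal R_n^*\ge cm^{2|\alpha|+d}/n\ge c\varrho_n$. This completes the proof of Theorem 2.5. ∎

### 5.3 Proofs of Section 3

**Lemma 5.5.** *Let $f\in\mathcal F$, let $B$ be a block of a retained level $j$, and let $t\in[0,1]$. Then*
$$\mathbb E\|\hat t_B\hat a-a\|_B^2\le\mathbb E\|t\hat a-a\|_B^2+C\,\mathrm{pen}_j\,\mathbb 1\Big\{t>0\text{ or }\|a\|_B^2>\frac{V_j}n\Big\}+\frac{2\|a\|_B^2+CV_je^{-cN_j^2}}n .$$

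*Proof.* We drop the indices $B$ and $j$, so norms and scalar products of arrays are taken over $B$. Put $u=V/n$, so that $u\le N^{-4d-8}$.

**Moment bounds.** We first show that
$$\mathbb E\|\psi(Z)\|^2\le CV,\qquad \sup_x\|\psi(x)\|\le CV,\qquad \sup_{\|e\|=1}\mathbb E\langle e,\psi(Z)\rangle^2\le CVe^{-cN}.\tag{18}$$
The block lies in the lower set $\Lambda=\{k:k_q<2^{j_q}\text{ for all }q\}$, and $v(\Lambda)\le CV$. The first bound follows from Proposition 2.2. The second follows from Lemma 5.1 and $|\lambda_k|\le C\bar k^\alpha$.

For the third, Lemma 5.1 gives $\langle e,\psi\rangle=\sum_{k\in\Lambda}e'_k\lambda_k$ with $\|e'\|_\Lambda\le C$. By orthogonality of the Laguerre polynomials,
$$\int\langle e,\psi(x)\rangle^2x^\alpha dx\le C2^{j\cdot\alpha}=CV2^{-|j|/2}.$$
Let $D=2^{|j|/4}$. Since $h\le C$, the event $\{Z^{-\alpha}\le D\}$ contributes at most $CV/D$ to the expectation. On its complement, some coordinate of $Z$ is below $D^{-1/|\alpha|}$, so $U(Z)\le D^{-\delta_0/|\alpha|}U^*(Z)$. By Lemmas 5.1 and 5.2, the complement contributes at most $CVD^{-\delta_0/|\alpha|}$. This proves (18).

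**Concentration.** Put
$$\xi=\hat a-a,\qquad \zeta=\langle\xi,a/\|a\|\rangle,\qquad \Xi=\|\xi\|^2-\hat s-\mathrm{pen},$$
with $\zeta=0$ if $a=0$. By (18),
$$\mathbb E\|\xi\|^2=\mathbb E\hat s-\frac{\|a\|^2}n\le Cu,\qquad \mathbb E\zeta^2\le Cue^{-cN},\qquad \mathbb E\|\xi\|^4\le3(\mathbb E\|\xi\|^2)^2+Cu^3\le Cu^2.$$
Let $\vartheta=c_0N^{-d-1}$ with $c_0\in(0,1)$, and consider the inequalities
$$\|\xi\|\le(\mathbb E\|\xi\|^2)^{1/2}+\vartheta\sqrt u,\qquad |\zeta|\le\vartheta\sqrt u,\qquad \hat s\ge\mathbb E\hat s-\vartheta u.$$
We apply Theorem A.1 to the first and Bernstein's inequality to the other two. For the third, note that $\|\psi(Z)\|^2$ is at most $CV^2$ and has variance at most $CV^3$. Each inequality fails with probability at most
$$2\exp\Big(-\frac{c\vartheta^2}{e^{-cN}+\sqrt u}\Big)\le2e^{-cc_0^2N^2}.$$
When all three hold, $\Xi+\sqrt u|\zeta|\le C\vartheta u-\mathrm{pen}$, with $C$ independent of $c_0$. Fix $c_0$ small enough that this is non-positive. In all cases $\Xi+\sqrt u|\zeta|\le2\|\xi\|^2+u$. The Cauchy–Schwarz inequality then gives
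$$\mathbb E(\Xi+\sqrt u|\zeta|)_+\le Cue^{-cN^2}.\tag{19}$$

**Comparison.** The number $\hat t$ minimizes the quadratic $(1-t)^2\|\hat a\|^2+2t(\hat s+\mathrm{pen})$ over $[0,1]$. The loss $\|t\hat a-a\|^2$ equals this quadratic, plus $2t(\Xi+\|a\|\zeta)$, plus a term free of $t$. Hence
$$\|\hat t\hat a-a\|^2-\|t\hat a-a\|^2\le2(\hat t-t)(\Xi+\|a\|\zeta)-(\hat t-t)^2\|\hat a\|^2.$$
If $t=0$ and $\|a\|^2\le u$, the right-hand side is at most $2(\Xi+\sqrt u|\zeta|)_+$, and (19) applies.

Otherwise, use $\|a\|\le\|\hat a\|+\|\xi\|$ to bound the right-hand side by $2|\Xi|+2\|\xi\||\zeta|+\zeta^2$. We have
$$\mathbb E|\Xi|=2\mathbb E\Xi_+-\mathbb E\Xi=2\mathbb E\Xi_++\mathrm{pen}+\|a\|^2/n.$$
By (19) and the moment bounds, the expectation is at most $C\,\mathrm{pen}+2\|a\|^2/n$. ∎

*Proof of Theorem 3.1.* For a lower set $\Lambda$ and $\eta\in(0,1]$, define
$$\Lambda^\eta=\{k\in\mathbb N^d:k\le(1+\eta)k'\text{ for some }k'\in\Lambda\}.$$
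Dilating in coordinate $q$ adds at most $\eta m$ points to each segment $\{0,\dots,m\}$, each with univariate weight at most $(2m)^{\alpha_q-1/2}$. Treating the coordinates in turn gives
$$v(\Lambda^\eta)\le(1+C\eta)v(\Lambda).\tag{20}$$

**Filters supported on retained levels.** Let $\mathcal K_n$ be the union of the retained sets $R_j$. Let $\ell$ be a filter with support $\Lambda\subset\mathcal K_n$. We claim that, for every $\varepsilon_1>0$,
$$\mathbb E\|\tilde f-f\|^2\le(1+\varepsilon_1)\mathcal R(\ell)+\varepsilon_1\frac{v(\Lambda)}n+\frac{C_{\varepsilon_1}}n.\tag{21}$$

Define $\ell'_k=\max_B\ell$ for $k\in B$, and define $\mathcal R(\ell')$ by (4). We sum Lemma 5.5 over the retained blocks, with $t=\max_B\ell$. The last terms sum to at most $C/n$, because $\sum_jN_j^dV_je^{-cN_j^2}<\infty$. The penalty terms fall into three groups.

- The finitely many levels with $N_j<1/\eta$ contribute at most $C_\eta/n$.
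- Consider the other blocks with $t>0$. Their set $R_j$ meets $\Lambda$, so $R_j\subset\Lambda^1$. Since $V_j\le Cv(R_j)$, these blocks contribute at most $C\eta v(\Lambda^1)/n\le C\eta v(\Lambda)/n$.
- The remaining blocks that incur a penalty have $t=0$ and $\|a\|_B^2>V_j/n$. For them $\mathrm{pen}_j\le\eta\|a\|_B^2$, so they contribute at most $C\eta\mathcal R(\ell')$.

Thus
$$\mathbb E\|\tilde f-f\|^2\le(1+C\eta)\mathcal R(\ell')+C\eta\frac{v(\Lambda)}n+\frac{C_\eta}n.$$

The bias of $\ell'$ is at most that of $\ell$. To compare the variances, put $E_x=\{\ell'^2\ge x\}\setminus\{\ell^2\ge x\}$ for $x\in(0,1]$. This is a subset of $\Lambda^1$. Two indices $k,k'$ in the same block of level $j$ satisfy $k\le(1+1/N_j)k'$. So (20), applied to $\{\ell^2\ge x\}$, gives $v(E_x)\le C\eta v(\Lambda)+C_\eta$. By part 3 of Lemma 5.1, for every $\varepsilon_2>0$,
$$\mathbb E\|\psi(Z)\|_{E_x}^2\le C_{\varepsilon_2}\big(\eta v(\Lambda)+C_\eta\big)+C\varepsilon_2v(\Lambda).$$
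Integrating over $x$ shows that the same bound holds for $n(\mathcal R(\ell')-\mathcal R(\ell))$. Choosing first $\varepsilon_2$ and then $\eta$ small proves (21).

**General filters.** Let $\varepsilon\in(0,\frac12)$. Taking $\ell=0$ in (21) shows that the risk of $\tilde f$ is bounded on $\mathcal F$. We may therefore assume that $n$ exceeds a constant depending on $\varepsilon$.

Apply (21) to the indicator of $\{\bar k_1\cdots\bar k_d\le n^{c}\}$ with $c$ small. Together with Proposition 2.2, this shows that the risk is at most $Cn^{-c'}$ on $\mathcal F$, for some $c'>0$.

Now let $\ell$ be any filter. Suppose first that $\ell_k\ge\varepsilon$ for some $k\in R_j$ with $j$ not retained. Then
$$v(\ell)\ge c\varepsilon^2V_j\ge c\varepsilon^2n(\log n)^{-4d-8}.$$
For large $n$, the term $\varepsilon v(\ell)/n$ alone exceeds the risk.

Otherwise, the filter $\ell\,\mathbb 1\{\ell\ge\varepsilon\}$ is supported in $\mathcal K_n$. Its MISE is at most $(1-\varepsilon)^{-2}\mathcal R(\ell)$, and its support has $v$-measure at most $v(\ell)/\varepsilon^2$. Applying (21) with $\varepsilon_1=\varepsilon^3$ gives (5), after renaming $\varepsilon$.

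Finally, (4) and the lower bound in Proposition 2.2 give $c_fv(\ell)/n\le\mathcal R(\ell)+\|f\|^2/n$. So (5), with a smaller $\varepsilon$, implies (6). ∎

*Proof of Corollary 3.2.* The first claim follows from (5) with the filter of Theorem 2.5.

Let $w$ be balanced. Choose $f_n\in\mathcal W(w,L)$ and a subsequence along which the normalized risk at $f_n$ tends to the upper limit in question. The sequence $(f_n)$ is bounded in the Hilbert space with squared norm $\|\cdot\|^2+\|\cdot\|_w^2$. Passing to a further subsequence, we may assume that $f_n$ converges weakly to some $f^*$ and that $J(f_n)\to J^*$.

The limit $f^*$ need not be a density. However, by Mazur's lemma, convex combinations of the tails of $(f_n)$ converge strongly to $f^*$. These combinations lie in $\mathcal W(w,L)$, and their values of $J$ tend to $J^*$ because $J$ is linear. Hence
$$\Pi(L-\|f^*\|_w^2,AJ^*)\le C^*.\tag{22}$$

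Fix $t,T_0>0$ and put $T=t/\varrho_n$. Consider the filter
$$\ell_k=\begin{cases}1&\text{if }w(k)\le T_0,\\ \big(1-\sqrt{w(k)/T}\big)_+&\text{otherwise.}\end{cases}$$
Its squared bias at $f_n$ is at most
$$\frac1T\sum_{w(k)>T_0}w(k)a_k(f_n)^2\le\frac{\varrho_n}t\Big(L-\sum_{w(k)\le T_0}w(k)a_k(f^*)^2+o(1)\Big).$$
For fixed $x\in(0,1)$ and large $n$, the level set $\{\ell^2\ge x\}$ equals $\Lambda_n(t(1-\sqrt x)^2)$, and these sets form a thick sequence. By (2), (10), Proposition 2.2 and dominated convergence,
$$\frac1{n\varrho_n}\sum_k\ell_k^2\,\mathbb E_{f_n}\psi_k(Z)^2\to AJ^*t^\tau\int_0^1(1-\sqrt x)^{2\tau}dx=\frac{AJ^*t^\tau}{(1+\tau)(1+2\tau)}.$$
Also $v(\ell)/n=O(\varrho_n)$ and $1/n=o(\varrho_n)$. Apply (5), let $\varepsilon\to0$ and $T_0\to\infty$, and take the infimum over $t$. The upper limit is then at most the left-hand side of (22). This proves the corollary and completes the proof of Theorem 2.6. ∎

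## A Talagrand's inequality

The following is Theorem 1.1 of Klein and Rio [2005], applied to a countable dense set of linear forms of norm one.

**Theorem A.1.** *Let $\xi$ be the mean of $n$ i.i.d. centred vectors $W_i$ in a Euclidean space. Assume that $\|W_1\|\le M$, and that $\mathbb E\langle e,W_1\rangle^2\le\sigma^2$ for every unit vector $e$. Then, for $x>0$,*
$$\mathbb P\big(\|\xi\|\ge\mathbb E\|\xi\|+x\big)\le\exp\Big(-\frac{nx^2}{2\sigma^2+4M\,\mathbb E\|\xi\|+3Mx}\Big).$$
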